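# The Price of Memory in Risk-Sensitive Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online learning when the algorithm and the experts are both judged by their rewards minus a penalty for volatility. Even-Dar, Kearns, and Wortman [7] showed that no-regret learning is impossible for the classical mean-variance criterion. For volatility measured over a window of length $\ell$, they obtained total regret $O(\ell\sqrt{T\ln K})$ with $K$ experts and $T$ steps. We determine the minimax regret, up to factors depending only on the risk aversion, for every $K$, every $T$, and every nonincreasing weighting $(a_j)$ of the past. The regret is *bounded* in $T$ exactly when $\sum_j j^2a_j^2<\infty$. Risk-sensitive learning is therefore often much easier than learning with rewards alone. For the window criterion of [7] the optimal regret is $\Theta(\min\{T,\ell\ln K\})$, and it is attained by exponential weights with a momentum term.

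## 1 Introduction

The worst-case cost of competing with the rewards of the best of $K$ experts over $T$ steps is well known to be of order $\sqrt{T\ln K}$ [4]. Much less is known when the algorithm must also answer for the risk it takes, as any investment strategy must. Even-Dar, Kearns, and Wortman [7] proved that no algorithm can match the best Sharpe ratio, or the best mean minus standard deviation. They traced the obstacle to the memory of these measures, which makes moving between experts costly. They then proposed a localized criterion that compares each reward with an average of only the last $\ell$ rewards, and obtained no regret for $\ell=o(\sqrt T)$. This leaves open how much memory can be tolerated, and what it really costs.

We answer these questions for a family of criteria ranging from purely local to global risk. Fix a risk aversion $\lambda>0$ and a probability distribution $a=(a_1,a_2,\ldots)$ on lags, which we call the *kernel*. The *gain* of a reward sequence $y$ is

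$$G^T(y)=\sum_{t=1}^T\Big(y_t-\lambda\sum_{j\ge1}a_j(y_t-y_{t-j})^2\Big).$$

Up to a boundary term, the window and moving-average criteria of [7] have this form (Section 5). At the other extreme, if $a$ is uniform on $\{1,\ldots,T\}$, the pairs of times in $[1,T]$ contribute exactly $\lambda T$ times the variance of $y$ to the penalty.

Our main result is that for every nonincreasing kernel the minimax total regret is of order

$$\Phi(T,K)=\max_{1\le n\le T}\ \min\Big\{\ln K,\frac Tn\Big\}\,\tau(n),\qquad\text{where}\quad \tau(n)=1+\sum_{j=1}^n j^2a_j^2 .$$

The constants do not depend on the kernel. Some special cases are listed below, for $T\ge\ln K$. In the rows for power laws the constants also depend on $\alpha$.

| Kernel | Order of the minimax regret |
|---|---|
| uniform or geometric with mean lag $\ell\le T$ | $\min\{T,\ \ell\ln K\}$ |
| $a_j\propto j^{-1-\alpha}$ with $\alpha>1/2$ | $\ln K$ |
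| $a_j\propto j^{-3/2}$ | $(1+\ln(T/\ln K))\ln K$ |
| $a_j\propto j^{-1-\alpha}$ with $0<\alpha<1/2$ | $T^{1-2\alpha}(\ln K)^{2\alpha}$ |

Thus a local risk penalty removes the $\sqrt T$ term altogether. The regret can stay bounded even when the mean lag is infinite, and it exceeds the rewards-only rate only for $\alpha<1/4$.

The reason is that an adversary has no cheap way to separate two experts. If the difference between their rewards fluctuates quickly, holding both reduces risk. If it changes slowly, it can be predicted, and leaning toward the recent winner increases reward. In both cases the algorithm earns an amount proportional to the squared difference. What remains is that the risk of today's reward depends on rewards not yet seen. The quantity $\tau$ measures the value to the adversary of one bit of information about those rewards.

The general theory of losses with memory does not give these rates. For convex losses, Anava et al. [2] and Kumar et al. [11] obtain regret of order $\sqrt T$, assuming finite memory and finite effective memory respectively. Logarithmic regret is known for losses that are strongly convex in the decision [2], and for strongly convex costs of an invertible filter [14]. Our criterion satisfies neither condition, since on constant reward streams it is asymptotically linear. Leaning toward recent rewards is the idea behind optimistic algorithms [6, 12], and a stronger bias of this kind is used for bandits in [3]. The closest such result is the path-length bound of Steinhardt and Liang [15], which charges the expert for $\sum_t(x_t-x_{t-1})^2$ but charges the algorithm nothing. We charge both the same penalty.

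We begin with the lower bound and then prove the matching upper bound. That upper bound uses minimax duality [1] and does not supply an efficient algorithm. In the last section we give an efficient algorithm, requiring no knowledge of $T$, for kernels with exponential tails. It covers both criteria of [7].

## 2 Preliminaries

There are $K\ge2$ experts. At each time $t=1,\ldots,T$ the algorithm chooses a probability vector $w_t$ over the experts. It then observes their rewards $x_t^k\in[-1,1]$ and receives $y_t=\sum_kw_t^kx_t^k$. A different bound on the rewards amounts to rescaling $\lambda$. All reward sequences are zero at times $t\le0$.

The *regret* is $\max_kG^T(x^k)-G^T(y)$. This is a total, so it is $T$ times the regret as defined in [7]. We call a kernel *monotone* if $a_1\ge a_2\ge\cdots$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\lambda$, and can be chosen uniformly for $\lambda$ in a compact subset of $(0,\infty)$.

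For a sequence $f$, write

$$\|f\|^2=\sum_{t=1}^Tf_t^2,\qquad p_t(f)=\sum_{j\ge1}a_j(f_t-f_{t-j})^2,\qquad P(f)=\sum_{t=1}^Tp_t(f)\le4\|f\|^2 .$$

The derivative at $y$ of the $t$-th term of the gain is the linear functional

$$L_t(f)=f_t-2\lambda\sum_{j\ge1}a_j(y_t-y_{t-j})(f_t-f_{t-j}).$$

Collecting coefficients gives $\sum_tL_t(f)=\sum_tg_tf_t$, where

$$g_t=1-2\lambda\sum_{j\ge1}a_j(y_t-y_{t-j})+2\lambda\sum_{u=t+1}^Ta_{u-t}(y_u-y_t). \tag{1}$$

In particular $|g_t|\le1+8\lambda$. Since the gain is quadratic,

$$G^T(y+r)-G^T(y)=\sum_{t=1}^Tg_tr_t-\lambda P(r). \tag{2}$$

In the upper bounds, $r=x^k-y$ will be the excess reward of an expert, so $|r_t|\le2$. We predict $r_t$ by $m_t=\sum_ja_jr_{t-j}$. Both upper bounds use the following lemma, in which $r^2$ denotes the sequence $(r_t^2)$.

**Lemma 1.** *For any kernel, $(m_t-r_t)^2\le p_t(r)$ and $L_t(r^2)\ge r_t^2/2-Cp_t(r)$.*

**Proof:** The first claim is Jensen's inequality. For the second, use $|y_t-y_{t-j}|\le2$ and $|r_t^2-r_{t-j}^2|\le2|r_t||r_t-r_{t-j}|+(r_t-r_{t-j})^2$ to get

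$$L_t(r^2)\ge r_t^2-8\lambda|r_t|\sqrt{p_t(r)}-4\lambda p_t(r)\ge r_t^2/2-(32\lambda^2+4\lambda)p_t(r).\qquad\square$$

We will need three classical inequalities [10, Chapters 9 and 10]. They hold for any finitely supported nonnegative sequence $h$.

- (Hardy) $\sum_{i\ge1}\big(\sum_{j\ge i}h_j\big)^2\le4\sum_{j\ge1}j^2h_j^2$.
- (Hilbert) $\sum_{i\ge0}\big(\sum_{j\ge0}h_j/(i+j+1)\big)^2\le\pi^2\sum_{j\ge0}h_j^2$.
- (Hardy–Littlewood) $\sum_u\big(\sup_{m\ge1}\frac1m\sum_{j=1}^mh_{u-j}\big)^2\le4\sum_uh_u^2$.

We also use a standard consequence of Jensen's inequality:

$$E\,e^{Z^k}\le1\ \text{ for }k=1,\ldots,K\quad\Longrightarrow\quad E\max_kZ^k\le\ln K. \tag{3}$$

## 3 A Lower Bound for Every Kernel

In this section we show that regret of order $\Phi$ is unavoidable.

**Theorem 1.** *For any monotone kernel, any $T\ge1$ and $K\ge2$, and any possibly randomized algorithm, there is a reward sequence on which the expected regret is at least $c\,\Phi(T,K)$.*

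The construction uses blocks with two halves. In the first half, one expert runs slightly above a common noisy sequence and another runs slightly below it. In the second half, both jump to a common level that is high or low at random. The expert that was nearer to this level pays a smaller penalty, and the algorithm learns which one that is too late.

We must also prevent the algorithm from profiting by simply holding the higher expert. To do so we adjust that expert's exposure to the noise until its expected first-order advantage is exactly zero.

**Lemma 2.** *Let $a$ be any kernel, and let $m,B\ge1$ be integers with $2mB\le T$ and $2^B\le K$. Put $S_i=a_i+\cdots+a_{i+m-1}$. There is a distribution over reward sequences that vanish after time $2mB$, under which every algorithm has expected regret at least $cB\sum_{i=1}^mS_i^2$.*

**Proof:** Divide $[1,2mB]$ into $B$ blocks of length $2m$. Let $\xi_t$ and $\sigma_1,\ldots,\sigma_B$ be independent uniform signs. Define a common sequence $z$ by $z_t=\xi_t/2$ in the first half of each block, $z_t=\sigma_b/2$ in the second half of block $b$, and $z_t=0$ after the last block.

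Let $g$ be given by (1) with $z$ in place of $y$. Each $g_t$ is an affine function of the signs, and $|g_t|\le1+4\lambda$. Suppose $t$ is the $i$-th last time in the first half of block $b$. Then the coefficient of $\sigma_b$ in $g_t$ is $\lambda S_i$, and the coefficient of $\xi_t$ is $-\lambda q_t$ for some $q_t\in[1,2]$. Let $\mathcal H_{t-1}$ be the $\sigma$-field generated by $z_1,\ldots,z_{t-1}$, and set

$$d_t=\epsilon S_i\Big(1+\frac{\xi_t\,E[g_t\mid\mathcal H_{t-1}]}{\lambda q_t}\Big),\qquad \epsilon=\frac1{8A^2},\qquad A=5+\frac1\lambda .$$

At all other times set $d_t=0$. Then $|d_t|\le\epsilon AS_i\le1/2$. Moreover,

$$E[g_td_t\mid\mathcal H_{t-1}]=0,\qquad E[\sigma_bg_td_t]=\lambda S_i\,E\,d_t=\lambda\epsilon S_i^2 . \tag{4}$$

The first identity holds because $E[g_t\xi_t\mid\mathcal H_{t-1}]=-\lambda q_t$. The second holds because $d_t$ is a function of signs other than $\sigma_b$.

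Create one expert for each $s\in\{-1,1\}^B$, repeating experts if $K>2^B$. Expert $s$ receives $z_t+s_bd_t$ in block $b$, and zero after the last block. The algorithm then receives $y_t=z_t+v_td_t$, where $v_t\in[-1,1]$ is determined by $\mathcal H_{t-1}$ and the algorithm's own randomness. By (2) and (4), $E\,G^T(y)\le E\,G^T(z)$.

On the other hand, the expected gain of the expert $s=\sigma$ exceeds $E\,G^T(z)$ by at least

$$B\sum_{i=1}^m\big(\lambda\epsilon S_i^2-4\lambda\epsilon^2A^2S_i^2\big)=\frac{\lambda B}{16A^2}\sum_{i=1}^mS_i^2 .\qquad\square$$

**Proof:** [Theorem 1] First let $B=\min\{\lfloor\log_2K\rfloor,T\}$ and $\epsilon=\min\{1,1/(8\lambda)\}$. Give expert $s\in\{-1,1\}^B$ the reward $\epsilon s_t\xi_t$ for $t\le B$, and zero afterwards. Every algorithm has expected gain at most zero. The best expert gains at least $\epsilon B-4\lambda\epsilon^2B\ge\epsilon B/2$. This gives a lower bound of $c\min\{\ln K,T\}$, which covers the term $n=1$ of $\Phi$ because $\tau(1)\le2$.

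Now fix $2\le n\le T$. Apply Lemma 2 with $m=\lfloor n/2\rfloor$ and

$$B=\min\{\lfloor\log_2K\rfloor,\lfloor T/(2m)\rfloor\}\ge\tfrac12\min\{\ln K,T/n\}.$$

By monotonicity $S_i\ge ia_{2i-1}$, so $ja_j\le3S_i$ for $j\in\{2i-1,2i,2i+1\}$. Hence $\tau(n)-1\le27\sum_{i\le m}S_i^2$, and we obtain a lower bound of $c\min\{\ln K,T/n\}(\tau(n)-1)$. The larger of our two bounds is at least their average, which proves the theorem. $\square$

## 4 A Matching Upper Bound

In this section we show that the construction above is optimal.

**Theorem 2.** *For any monotone kernel and any $T\ge1$ and $K\ge2$, there is a deterministic algorithm whose regret on every reward sequence is at most $C\,\Phi(T,K)$.*

We first outline the proof. By duality, we may assume that the rewards come from a known distribution and that the algorithm is optimal for it. Such an algorithm cannot be improved by leaning toward any expert. We use this fact to bound its regret to each expert by a sum of nonpositive mean, minus a multiple of the squared distance to that expert. Quadratic offsets of this kind give fast rates in online regression [13]. The difficulty here is that the terms of the sum depend on the distant future. We therefore split the kernel, and bound short lags by a maximal inequality and long lags by Hilbert's inequality.

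A deterministic algorithm assigns a probability vector to each history of rewards. These algorithms form a convex set that is compact in the product topology. On any fixed reward sequence the regret is a continuous convex function of the algorithm, because $G^T$ is concave. By the minimax theorem [8], it is enough to prove the following: for every *finitely supported* distribution on reward sequences, some algorithm has expected regret at most $C\Phi(T,K)$.

Fix such a distribution. Let $\mathcal F_t$ be generated by the rewards up to time $t$, and write $E_t$ for expectation given $\mathcal F_t$. Choose an algorithm maximizing $E\,G^T(y)$. For the rest of the section, $y$ is its reward sequence and $g$ is given by (1). A random sequence $f$ is *adapted* if each $f_t$ is $\mathcal F_t$-measurable.

**Lemma 3.** *For each expert $k$ there is an adapted sequence $f^k$ such that $|f_t^k|\le4$, $E_{t-1}[g_tf_t^k]\le0$, and*

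$$G^T(x^k)-G^T(y)\le\sum_tg_tf_t^k-c\|f^k\|^2 .$$

**Proof:** Let $r=x^k-y$. On a single atom of $\mathcal F_{t-1}$, move $w_t$ slightly toward expert $k$, leaving all other weights unchanged. This cannot increase the expected gain, so (2) gives $E_{t-1}[g_tr_t]\le0$.

For $0<\beta\le1/2$ set $f_t=(1+\beta m_t)r_t$. The factor $1+\beta m_t$ is $\mathcal F_{t-1}$-measurable and lies in $[0,2]$. Hence $E_{t-1}[g_tf_t]\le0$ and $|f_t|\le2|r_t|\le4$. By Lemma 1 and Cauchy–Schwarz,

$$\begin{aligned}\sum_tg_tm_tr_t&=\sum_tL_t(r^2)+\sum_tg_tr_t(m_t-r_t)\\&\ge\tfrac12\|r\|^2-CP(r)-C\|r\|\sqrt{P(r)}\ \ge\ \tfrac14\|r\|^2-C'P(r).\end{aligned}$$

Take $\beta=\min\{1/2,\lambda/C'\}$. Then (2) gives

$$G^T(x^k)-G^T(y)=\sum_tg_tf_t-\beta\sum_tg_tm_tr_t-\lambda P(r)\le\sum_tg_tf_t-\tfrac\beta4\|r\|^2 .$$

Finally, $\|r\|^2\ge\|f\|^2/4$. $\square$

Next we isolate the part of $g_t$ that is unknown at time $t$. Fix $n\in\{1,\ldots,T\}$ and write $\tau=\tau(n)$. Split the kernel as $a'_j=a_j\mathbf 1\{j\le n\}$ and $a''_j=a_j\mathbf 1\{j>n\}$. By (1),

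$$g_t=E_tg_t+2\lambda Y'_t+2\lambda Y''_t,\qquad Y'_t=\sum_{u=t+1}^Ta'_{u-t}(y_u-E_ty_u), \tag{5}$$

where $Y''_t$ is defined in the same way from $a''$.

For $1\le s\le u\le T$, let $D_{s,u}=E_sy_u-E_{s-1}y_u$ be the revision at time $s$ of the forecast of $y_u$. For fixed $u$ these are martingale differences. Since $|y_u|\le1$,

$$y_u-E_ty_u=\sum_{s=t+1}^uD_{s,u},\qquad E_t\sum_{s=t+1}^uD_{s,u}^2\le1\qquad(0\le t<u). \tag{6}$$

The long lags are the easier part.

**Lemma 4.** *Let $\mu=\max_{n<j\le T}ja_j$, with $\mu=0$ if $n=T$. Then $E\|Y''\|^2\le\pi^2\mu^2T$.*

**Proof:** Revisions made at different times are orthogonal, so

$$E\|Y''\|^2=\sum_sE\sum_{t<s}\Big(\sum_{u\ge s}a''_{u-t}D_{s,u}\Big)^2 .$$

We have $a''_{u-t}\le\mu/(u-t)$ and $u-t=(s-1-t)+(u-s)+1$. By Hilbert's inequality, the sum over $t$ is at most $\pi^2\mu^2\sum_uD_{s,u}^2$. Now sum over $s$ and apply (6). $\square$

For the short lags we start with a second moment bound. This is where $\tau$ enters.

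**Lemma 5.** *For any adapted sequence $f$, $\ E\big(\sum_tf_tY'_t\big)^2\le36\,\tau\,E\|f\|^2$.*

**Proof:** By (6),

$$\sum_tf_tY'_t=\sum_s\sum_{u\ge s}h_{s,u}D_{s,u},\qquad h_{s,u}=\sum_{t<s}a'_{u-t}f_t .$$

The coefficients $h_{s,u}$ are $\mathcal F_{s-1}$-measurable, so the inner sums for different $s$ are orthogonal. Define

$$A_{s,u}=\sup_{m\ge1}\frac1m\sum_{j=1}^m|f_{u-j}|\,\mathbf 1\{u-j<s\},\qquad \omega_i=ia'_i+\sum_{j>i}a'_j .$$

Put $i=u-s+1$. Only lags $j\ge i$ occur in $h_{s,u}$, so

$$|h_{s,u}|\le\sum_{j\ge1}a'_{\max\{i,j\}}\,|f_{u-j}|\,\mathbf 1\{u-j<s\}.$$

The sequence $j\mapsto a'_{\max\{i,j\}}$ is nonincreasing and sums to $\omega_i$. It is therefore $\omega_i$ times a mixture of uniform distributions on intervals $\{1,\ldots,m\}$. It follows that $|h_{s,u}|\le\omega_iA_{s,u}$.

Hardy's inequality and the triangle inequality give $\sum_i\omega_i^2\le9\tau$. By orthogonality and Cauchy–Schwarz,

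$$E\Big(\sum_tf_tY'_t\Big)^2\le9\tau\sum_uE\sum_{s\le u}A_{s,u}^2D_{s,u}^2 .$$

For fixed $u$, the variable $A_{s,u}$ is $\mathcal F_{s-1}$-measurable and nondecreasing in $s$, with $A_{0,u}=0$. Summing by parts and using (6),

$$E\sum_{s\le u}A_{s,u}^2D_{s,u}^2=E\sum_{s\le u}\big(A_{s,u}^2-A_{s-1,u}^2\big)\,E_{s-1}\sum_{s'=s}^uD_{s',u}^2\le E\,A_{u,u}^2 .$$

The Hardy–Littlewood inequality gives $\sum_uA_{u,u}^2\le4\|f\|^2$. $\square$

To pay only $\ln K$ for the maximum over experts, we need exponential tails. We get them by restarting at stopping times, as in the proof of the John–Nirenberg inequality for martingales (see [9]).

**Lemma 6.** *Let $f^1,\ldots,f^K$ be adapted sequences bounded by $4$ in absolute value. For any $B\ge4$,*

$$E\max_k\Big(\sum_tf_t^kY'_t-\frac{46}B\|f^k\|^2\Big)\le23B\,\tau\,(\ln K+2).$$

**Proof:** Fix $f=f^k$. For $v\le s$ let $M(v,s)=\sum_{v\le t<s}f_t\,E_sY'_t$. Set $t_0=1$. As long as $t_e<T$, let $t_{e+1}$ be the first $s>t_e$ at which

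$$s=T,\qquad\text{or}\qquad\sum_{t_e\le t<s}f_t^2\ge B^2\tau,\qquad\text{or}\qquad M(t_e,s)\ge17B\tau .$$

These are stopping times. The *epochs* $[t_e,t_{e+1})$ partition $\{1,\ldots,T-1\}$, which suffices because $Y'_T=0$. In each epoch $\sum f_t^2\le B^2\tau+16\le2B^2\tau$.

Call an epoch *bad* if $M(t_e,t_{e+1})\ge17B\tau$, and *good* otherwise. Let $N_b$ and $N_g$ count the two kinds. Every good epoch, except possibly the last, ends by the second condition. Thus

$$N_g\le1+\|f\|^2/(B^2\tau). \tag{7}$$

We claim that bad epochs are unlikely. Let $U\in\mathcal F_{t_e}$ be an event on which $t_e<T$. The sequence $\tilde f_t=f_t\mathbf 1_U\mathbf 1\{t_e\le t<t_{e+1}\}$ is adapted. Since $E_tY'_t=0$,

$$\mathbf 1_UM(t_e,t_{e+1})=E\Big[\sum_t\tilde f_tY'_t\ \Big|\ \mathcal F_{t_{e+1}}\Big].$$

Lemma 5 now gives $E[M(t_e,t_{e+1})^2\mid\mathcal F_{t_e}]\le72B^2\tau^2$. So, given the past, each epoch is bad with probability at most $72/289<1/4$. Because $\frac14\exp(1)+\frac34\exp(-1)<1$, conditioning on successive epochs yields

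$$E\exp(N_b-N_g)\le1. \tag{8}$$

Next we bound the contribution of any single epoch. Put $s=t_{e+1}-1$, so that $M(t_e,s)<17B\tau$. By Cauchy–Schwarz and Hardy's inequality,

$$\begin{aligned}\sum_{t=t_e}^sf_tY'_t-M(t_e,s)&=\sum_{t=t_e}^sf_t\sum_{u>s}a'_{u-t}(y_u-E_sy_u)\\&\le2\sum_{t=t_e}^s|f_t|\sum_{j>s-t}a'_j\ \le\ 2\sqrt{2B^2\tau}\sqrt{4\tau}\ \le\ 6B\tau .\end{aligned}$$

Each epoch therefore contributes at most $23B\tau$. Using (7),

$$\sum_tf_tY'_t\le23B\tau(N_b+N_g)\le23B\tau(N_b-N_g+2)+\frac{46}B\|f\|^2 .$$

The lemma follows from (8) and (3). $\square$

We can now assemble the pieces.

**Proof:** [Theorem 2] The regret is always at most $CT$, and $\Phi\ge T$ when $\ln K\ge T$. So assume $\ln K<T$. Write the constant $c$ of Lemma 3 as $3\epsilon$. By (5), the regret to expert $k$ is at most

$$\Big(\sum_tf_t^kE_tg_t-\epsilon\|f^k\|^2\Big)+\Big(2\lambda\sum_tf_t^kY'_t-\epsilon\|f^k\|^2\Big)+\Big(2\lambda\sum_tf_t^kY''_t-\epsilon\|f^k\|^2\Big).$$

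We bound the expected maximum over $k$ of each term.

For the first, let $X_t=f_t^kE_tg_t$. This sequence is adapted, with $E_{t-1}X_t\le0$ and $|X_t|\le(1+8\lambda)|f_t^k|$. Choose a constant $\theta>0$ such that $|\theta X_t|\le1/2$ and $\theta X_t^2\le\epsilon(f_t^k)^2$. As in [5], the inequality $\exp(v-v^2)\le1+v$ for $v\ge-1/2$ gives

$$E\exp\Big(\theta\sum_tX_t-\theta\epsilon\|f^k\|^2\Big)\le E\prod_t(1+\theta X_t)\le1 .$$

By (3), the first term contributes at most $C\ln K$.

The second term contributes at most $C\tau(n)\ln K$, by Lemma 6 with $B=\max\{4,92\lambda/\epsilon\}$. The third is at most $\lambda^2\|Y''\|^2/\epsilon$ for every $k$, and Lemma 4 applies. The expected regret is thus at most

$$C\tau(n)\ln K+CT\max_{n<j\le T}j^2a_j^2 .$$

Take $n=\min\{T,\lceil T/\ln K\rceil\}$. Then $T/n\ge\frac12\ln K$, so $\tau(n)\ln K\le2\Phi$. For $n<j\le T$ we have $T/j<\ln K$, and monotonicity gives $\tau(j)\ge j^3a_j^2/3$. Hence $Tj^2a_j^2\le3(T/j)\tau(j)\le3\Phi$. $\square$

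Since $\tau(T)\ln2\le\Phi(T,K)\le\tau(T)\ln K$, the two theorems have the following consequence.

**Corollary 1.** *For a fixed number of experts and any monotone kernel, the minimax regret is $\Theta\big(1+\sum_{j\le T}j^2a_j^2\big)$. It is bounded in $T$ if and only if $\sum_jj^2a_j^2<\infty$.*

The table in the introduction follows by evaluating $\Phi$. For a uniform or geometric kernel with mean lag $\ell$, both $\tau(\lceil\ell\rceil)$ and $\tau(\infty)$ are of order $\ell$. For $a_j\propto j^{-1-\alpha}$, the order of $\tau(n)$ is $1$, $1+\ln n$, or $n^{1-2\alpha}$ according as $\alpha$ is above, equal to, or below $1/2$. The maximum is then attained, up to a constant, at $n\approx T/\ln K$.

## 5 An Efficient Algorithm for Localized Risk

In this section we give an explicit algorithm for kernels whose mass decays exponentially beyond some scale $\ell$. The algorithm, **momentum**$(\eta,\beta)$, plays

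$$w_t^k\ \propto\ \exp\Big(\eta\,G^{t-1}(x^k)+\beta\sum_{j\ge1}a_jx_{t-j}^k\Big).$$

With $\beta=0$ this is exponential weights on risk-adjusted gains, which is the approach of [7]. We take $\beta$ to be a constant, and we do not let $\eta$ decrease with $T$.

**Theorem 3.** *There are constants $\beta,\kappa>0$, depending only on $\lambda$, with the following property. Let $\ell\ge1$, and let $a$ be any kernel, not necessarily monotone, with $\sum_ja_je^{j/\ell}\le3$. Then on every reward sequence and at every time $T$, the regret of* **momentum**$(\kappa/\ell,\beta)$ *is at most $(\ell\ln K)/\kappa$.*

The usual analysis of exponential weights lets the total weight grow slightly at each step. We show that the profit from the momentum term pays for this growth, and also for the volatility caused by changing the weights.

Let $\eta=\kappa/\ell$. Fix an expert $k$, let $r=x^k-y$, and define

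$$\rho_t=L_t(r)-\lambda p_t(r),\qquad W_t=\exp\Big(\eta\sum_{s<t}\rho_s\Big),\qquad V_t=W_te^{\beta m_t}.$$

Here $\rho_t$ is the expert's gain at time $t$ minus the algorithm's, and $\rho_t=0$ for $t\le0$. Write $Vr$ for the sequence $(V_tr_t)$.

**Lemma 7.** *For suitable constants $\beta$ and $\kappa$, $\ W_{T+1}-1\le\eta\sum_{t=1}^TL_t(Vr)$.*

**Proof:** Let $N=\sum_{t\le T}W_tr_t^2$ and $Z=\sum_{t\le T}W_tp_t(r)$. Since $p_t(r)\le16$, we have $|\rho_t|\le|r_t|+8\lambda\sqrt{p_t(r)}\le C$. Hence $\sum_tW_t\rho_t^2\le C(N+Z)$.

Take $\beta\le1/4$, and take $\kappa$ small enough that $|\eta\rho_t|\le1/(4\ell)$. From $e^v\le1+v+v^2$ for $|v|\le1$ we get

$$\frac{W_{T+1}-1}\eta\le\sum_tW_tL_t(r)-\lambda Z+C\kappa(N+Z). \tag{9}$$

The weights also tolerate shifts in time. For $j\ge0$ and any nonnegative sequence $h$ vanishing at times $t\le0$,

$$\sum_{t\le T}W_th_{t-j}\le e^{j/(4\ell)}\sum_{t\le T}W_th_t . \tag{10}$$

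Let $\delta_{t,j}=\ln(W_t/W_{t-j})=\eta\sum_{i=1}^j\rho_{t-i}$. Then $|\delta_{t,j}|\le j/(4\ell)$. By Cauchy–Schwarz and (10),

$$\sum_tW_t\delta_{t,j}^2\le C\eta^2j^2e^{j/(4\ell)}(N+Z). \tag{11}$$

We now compare $L_t(Vr)$ with $W_tL_t(r+\beta r^2)$. Writing $s=t-j$,

$$\frac{V_s}{W_t}-1-\beta r_s=e^{\beta m_s}\big(e^{-\delta_{t,j}}-1\big)+\big(e^{\beta m_s}-e^{\beta r_s}\big)+\big(e^{\beta r_s}-1-\beta r_s\big).$$

By Lemma 1, the error $\Delta_{t,j}=V_sr_s-W_t(r_s+\beta r_s^2)$ therefore satisfies

$$|\Delta_{t,j}|\le W_t|r_s|\Big(2e^{j/(4\ell)}|\delta_{t,j}|+2\beta\sqrt{p_s(r)}+\beta^2r_s^2\Big).$$

Sum over $t$, using Cauchy–Schwarz, (10), (11), and $\eta j\le\kappa e^{j/(2\ell)}$. This gives

$$\sum_t|\Delta_{t,j}|\le Ce^{j/\ell}\,\Gamma,\qquad\text{where}\quad\Gamma=\kappa(N+Z)+\beta\sqrt{NZ}+\beta^2N .$$

By the definition of $L_t$,

$$\big|L_t(Vr)-W_tL_t(r+\beta r^2)\big|\le(1+4\lambda)|\Delta_{t,0}|+4\lambda\sum_ja_j|\Delta_{t,j}| .$$

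The assumption on the kernel makes the sum of this over $t$ at most $C\Gamma$. The second part of Lemma 1 then yields

$$\sum_tL_t(Vr)\ge\sum_tW_tL_t(r)+\tfrac\beta2N-C\beta Z-C\Gamma .$$

Subtract this from (9), and use $C\sqrt{NZ}\le N/4+C^2Z$. We obtain

$$\frac{W_{T+1}-1}\eta-\sum_tL_t(Vr)\le-\big(\lambda-C'\beta-C'\kappa\big)Z-\Big(\frac\beta4-C'\beta^2-C'\kappa\Big)N .$$

The constant $C'$ does not depend on $\beta$ or $\kappa$. Choosing first $\beta$ and then $\kappa$ small enough makes both parentheses nonnegative. $\square$

**Proof:** [Theorem 3] Restore the superscript $k$. The terms involving $y$ in $V_t^k$ are the same for all experts, so $w_t^k\propto V_t^k$. Hence $\sum_kV_t^kr_t^k=0$ for every $t$. The functional $L_t$ is linear and does not depend on $k$. Summing Lemma 7 over the experts therefore gives $\sum_kW_{T+1}^k\le K$. In particular $\eta\big(G^T(x^k)-G^T(y)\big)\le\ln K$ for every $k$. $\square$

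We finish by returning to the criteria of [7]. Given averaging weights $b_0,b_1,\ldots\ge0$ that sum to one, let

$$\tilde G^T(y)=\sum_{t=1}^T\bigg(y_t-\lambda\Big(y_t-\sum_{i\ge0}b_iy_{t-i}\Big)^2\bigg).$$

The fixed window corresponds to $b_i=1/\ell$ for $0\le i<\ell$, and the moving average to $b_i=(1-\gamma)\gamma^i$. In [7] the risk aversion is $\lambda=1$.

**Corollary 2.** *For a fixed window of size $\ell\ge2$, the algorithm* **momentum**, *run with a suitable kernel and risk aversion, has regret $O(\ell\ln K)$ with respect to $\tilde G^T$ at all times. For $T\ge3\ell$ the minimax regret is $\Theta(\min\{T,\ell\ln K\})$. For a moving average with $1/2\le\gamma<1$, the algorithm has regret $O((\ln K)/(1-\gamma))$ at all times.*

**Proof:** The bias-variance identity gives

$$\Big(y_t-\sum_ib_iy_{t-i}\Big)^2=\sum_{j\ge1}b_j(y_t-y_{t-j})^2-\sum_{i\ge0,\ j\ge1}b_ib_{i+j}(y_{t-i}-y_{t-i-j})^2 .$$

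Let $Q_j(T)=\sum_{t\le T}(y_t-y_{t-j})^2$ and $\nu_j=b_j-\sum_ib_ib_{i+j}$. The sum of the identity over $t\le T$ is

$$\sum_{j\ge1}\nu_jQ_j(T)+\sum_{i\ge0,\ j\ge1}b_ib_{i+j}\big(Q_j(T)-Q_j(T-i)\big). \tag{12}$$

The second sum lies between $0$ and $4\sum_iib_i$. Apart from this boundary term, $\tilde G^T$ is the gain $G^T$ with kernel $a_j\propto\nu_j$ and risk aversion $\lambda\sum_j\nu_j$.

For the window, $\nu_j=j/\ell^2$ for $1\le j<\ell$, and $\nu_j=0$ otherwise. Thus $\sum_j\nu_j\in[1/4,1/2]$ and $a_j=2j/(\ell(\ell-1))$ for $j<\ell$. Theorem 3 applies, and the boundary term is $O(\ell)$. The regret is also trivially $O(T)$.

For the lower bound, apply Lemma 2 with $m=\ell$ and $B=\min\{\lfloor\log_2K\rfloor,\lfloor T/(3\ell)\rfloor\}$. The last $\ell$ rewards are then zero, so the boundary term in (12) vanishes. Also $S_i\ge1/2$ for $i\le\lceil\ell/2\rceil$. The expected regret is therefore at least $cB\ell$.

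For the moving average, $\nu_j=(1-\gamma)\gamma^{j+1}/(1+\gamma)$. Thus $\sum_j\nu_j\in[1/6,1/2]$ and $a_j=(1-\gamma)\gamma^{j-1}$. With $\ell=2/(1-\gamma)$ we have $\sum_ja_je^{j/\ell}=(1-\gamma)/(e^{-1/\ell}-\gamma)\le2$. Theorem 3 applies again, and the boundary term is $O(\ell)$. $\square$

In the per-step normalization of [7], the optimal regret for the window criterion is thus of order $\min\{1,(\ell\ln K)/T\}$, in place of $\ell\sqrt{(\ln K)/T}$. For windows $2\le\ell\le T/3$, no-regret learning is possible exactly when $\ell\ln K=o(T)$.
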